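# A Nearly Matching Lower Bound for the Burke–Xu Convergence Rate in the Newton Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear convergence rate of the Burke–Xu non-interior path following algorithm is governed by a bound $L$ on the inverses of its Newton matrices. On a linear complementarity problem with a $P$ matrix $M$, the algorithm attains relative error $\epsilon$ in $O(L^2\ln(L/\epsilon))$ Newton steps, whatever the dimension. We show that the exponent 2 cannot be lowered by methods that access $M$ only by solving Newton systems in $M$ or $M^T$. Every deterministic method of this kind needs $\Omega(L^2\ln(1/\epsilon)/\ln L)$ exact solves on some $P$ matrix problem of dimension $O(L^4\ln^2(1/\epsilon))$. In larger dimensions the same bound holds for rounds of parallel solves, and for randomized methods whose solves are subject to a fixed positive relative error. Monotone $P$ matrix problems need only $O(L\ln(L/\epsilon))$ solves, so in this model the loss of monotonicity nearly squares the dependence on $L$.

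## 1 Introduction

In this paper, we study the number of Newton steps needed to solve the linear complementarity problem:

LCP$(q,M)$: Find $(x^*,y^*)\in\mathbb R^n\times\mathbb R^n$ such that
$$Mx^*-y^*+q=0,\qquad x^*\ge0,\quad y^*\ge0,\quad (x^*)^Ty^*=0. \tag{1.1}$$

Throughout, $M$ is a $P$ matrix, that is, its principal minors are positive. The solution then exists and is unique for every $q$ [6].

Non-interior path following, in the form proposed by Kanzow [10], applies Newton's method to the equations $Mx-y+q=0$ and $\Psi_\mu(x,y)=0$ while driving $\mu$ to zero. Here
$$\Psi_\mu(x,y)_i=x_i+y_i-\sqrt{x_i^2+y_i^2+2\mu}.$$
Each step solves a system
$$\begin{bmatrix}M&-I\\ D_x&D_y\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}, \tag{1.2}$$
where $D_x$ and $D_y$ are non-negative diagonal matrices. The steps of interior point, semismooth Newton and principal pivoting methods have the same form.

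Burke and Xu [3] gave the first global rate of convergence for a non-interior method. If $L$ bounds the inverses of the Newton matrices and the neighborhood of the central path is suitably wide, each of their iterations multiplies $\mu$ by at most $1-c/L^2$, with $c>0$ independent of $n$. They identified $L$ as the quantity that a complexity theory for these methods must come to understand. Their rate is that of a damped descent method, and in convex optimization such rates can usually be improved by a square root. It is therefore natural to ask whether a better smoothing function, step size rule or extrapolation scheme can replace $L^2$ by $L$.

We show that none can. We allow a method to solve any systems of the form (1.2), with $M$ or $M^T$, and to do unlimited computation with the answers. For large $L$, for $\epsilon\le1/4$, and for $n$ at least a constant times $L^4\ln^2(1/\epsilon)$, the number of solves that the best deterministic method needs to guarantee relative error $\epsilon$ lies between constant multiples of
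$$\frac{L^2}{\ln L}\,\ln\frac1\epsilon\qquad\text{and}\qquad L^2\ln\frac L\epsilon. \tag{1.3}$$
The upper bound is attained by the Burke–Xu algorithm. The lower bound is our main result. It does not require the iterates to follow a path or to decrease a merit function.

Previous complexity results for these methods are mainly upper bounds. Burke and Xu [4] obtained bounds quadratic in other condition numbers of $M$. Dai, Diao, Liu and Zhang [7] gave a polynomial smoothing Newton method for symmetric cone programs. For interior point methods, Ma, Végh and Vladu [12] reduced the dependence on the handicap of $M$ from linear to square root, with a factor $n^{9/8}$. Lower bounds such as [1, 9] concern a prescribed neighborhood or algorithm.

The closest analogue of our result that we know is the theorem of Yue, Fang and Lin [18] that first-order methods cannot be accelerated on Polyak–Łojasiewicz functions. That theorem, like the second-order bounds of [2], hides information in a general nonlinear function. In (1.1) the nonlinearity is fixed and known, the data are linear, and the method may invert the linear part.

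The proof has two ingredients. The first is a banded absolute value equation, built from a random walk, whose linearizations all have inverses of norm $O(L)$ but whose solution decays only at the rate $1/L^2$. The second replaces each unknown by a block of coordinates whose sign pattern cannot be guessed in advance. The adaptive choice of these blocks follows the resisting oracle technique of Nemirovsky and Yudin [14]. The use of random hidden directions against randomized methods is modeled on [17].

The paper is organized as follows. Section 2 defines $L$ and the class of methods and records the upper bounds. The banded equation is constructed in Section 3. The lower bound is proved in Section 4 and extended to randomized methods in Section 5. Section 6 discusses its scope.

Norms are Euclidean or spectral unless marked otherwise. The operations $|x|$, $\min\{x,y\}$ and $x^\pm=\max\{\pm x,0\}$ act componentwise. We often use the *Schur test*: if the absolute row sums of a matrix are at most $a$ and its absolute column sums are at most $b$, then its norm is at most $\sqrt{ab}$.

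## 2 The Constant $L$ and Newton-Type Methods

As $(x,y,\mu)$ varies with $\mu>0$, the pair of partial derivatives of $\Psi_\mu(x,y)_i$ fills the open unit disc centered at $(1,1)$. Let $\mathcal D$ be the set of pairs of diagonal matrices $(D_x,D_y)$ such that each $((D_x)_{ii},(D_y)_{ii})$ lies in the closure of this disc. For a $P$ matrix, (1.2) is nonsingular whenever $D_x,D_y\ge0$ and $D_x+D_y$ is nonsingular. Hence
$$L(M):=\max_{(D_x,D_y)\in\mathcal D}\left\|\begin{bmatrix}M&-I\\ D_x&D_y\end{bmatrix}^{-1}\right\|$$
is finite. The constant in [3, Proposition 4.3] is needed only on a neighborhood of the central path, so $L(M)$ can serve as that constant for every $q$ and every neighborhood. A lower bound in terms of $L(M)$ is therefore the stronger statement.

The second part of the next lemma is a form of the error bound of Chen and Xiang [5].

**Lemma 2.1** *Let $M$ be a $P$ matrix with $L(M)\le L$.*

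1. *$1+\|M\|^2\le L^2$ and $\|q^-\|\le L\|x^*\|$.*
2. *For all $x,y\in\mathbb R^n$,*
$$\|(x-x^*,y-y^*)\|\le L\,\|(Mx-y+q,\ \min\{x,y\})\|.$$

**Proof** The choice $(D_x,D_y)=(I,0)$ gives $\|(x,Mx)\|\le L\|x\|$ for all $x$. Since $q^-\le(Mx^*)^+$, Part 1 follows.

The number $\min\{x_i,y_i\}-\min\{x_i^*,y_i^*\}$ lies between $x_i-x_i^*$ and $y_i-y_i^*$. Thus $\min\{x,y\}=D_x(x-x^*)+D_y(y-y^*)$ with $D_x,D_y\ge0$ and $D_x+D_y=I$. Such a pair belongs to $\mathcal D$, which gives Part 2. □

**Definition 2.2** *A* query *consists of vectors $f,g$ and non-negative diagonal matrices $D_x,D_y$ with $D_x+D_y$ nonsingular. Its* answer *is the solution of (1.2). A query may be marked as* transposed, *in which case $M^T$ replaces $M$.*

*A* Newton-type method of width $p$ *receives $n$, $q$ and a bound $L\ge L(M)$. In each* round *it submits at most $p$ queries, chosen as arbitrary functions of the earlier answers. After its last round it returns a vector $\hat x$. It has no other access to $M$.*

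Products with $M$ and $M^T$ are queries with $D_y=0$. Solves with a principal submatrix of $M$, or with $M$ plus a non-negative diagonal matrix, are also queries. The definition therefore covers predictor–corrector and higher order schemes, Tikhonov regularization, gradient steps on the usual merit functions, and momentum.

We now record two upper bounds. Both follow from known results.

**Proposition 2.3** *Let $M$ be a $P$ matrix with $L(M)\le L$, and let $0<\epsilon\le1/4$. A point with $\|\hat x-x^*\|\le\epsilon\|x^*\|$ is found*

1. *by the Burke–Xu algorithm with $O(L^2\ln(L/\epsilon))$ queries;*
2. *by a restarted Halpern iteration with $O(L\ln(L/\epsilon))$ queries, if $M+M^T$ is positive semi-definite.*

**Proof** If $q^-=0$, then $x^*=0$. Assume that $q^-\ne0$.

1. We use the inequalities $\|\Psi_\mu-\Psi_0\|\le\sqrt{2n\mu}$ and $(2-\sqrt2)\|\min\{x,y\}\|\le\|\Psi_0(x,y)\|$, the second of which is from [16]. Take $(x^0,y^0)=(0,q)$, $\mu_0=\|q^-\|^2/n$ and $\beta=12n$. Then $\|\Psi_{\mu_0}(x^0,y^0)\|^2\le\beta\mu_0$.

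Fix the line search parameters $\alpha_i,\sigma_i\in(0,1)$ of the algorithm. A $P$ matrix satisfies the hypotheses of [3, Theorem 4.4], which states that $Mx^k-y^k+q=0$, that $\|\Psi_{\mu_k}(x^k,y^k)\|^2\le\beta\mu_k$, and that
$$\frac{\mu_{k+1}}{\mu_k}\le1-\min\left\{\sigma_2,\ \frac{\alpha_1\alpha_2\sigma_1\beta}{4(5+\sqrt2)((2+2\sqrt2)n+\beta)L^2}\right\}.$$
The right-hand side is at most $1-c/L^2$, where $c>0$ depends only on the $\alpha_i$ and $\sigma_i$. Since $\|\min\{x^k,y^k\}\|\le9\sqrt{n\mu_k}$, Lemma 2.1 gives
$$\|x^k-x^*\|\le9L^2(1-c/L^2)^{k/2}\|x^*\|.$$
Each iteration uses one query.

2. Given $w$, one query produces the pair with $y=Mx+q$ and $x+y=w$. Put $T(w)=|x-y|$. Monotonicity makes $T$ nonexpansive, and $w-T(w)=2\min\{x,y\}$. By Lemma 2.1, the fixed point $w^*=x^*+y^*$ satisfies $\|w-w^*\|\le(L/\sqrt2)\|w-T(w)\|$.

Lieder [11] proved that the iterates $w^{j+1}=(w^0+(j+1)T(w^j))/(j+2)$ satisfy
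$$\|w^j-T(w^j)\|\le\frac{2\|w^0-w^*\|}{j+1}.$$
Thus $\lceil3L\rceil$ steps halve the residual. Start from $w^0=q$, restart after each halving as in [8], and apply Lemma 2.1. □

## 3 A Well-Conditioned Equation with a Slowly Decaying Solution

In the variable $x-y$, a complementarity problem becomes an absolute value equation $\zeta=C|\zeta|+b$. The $P$ property corresponds to the nonsingularity of $I-CE$ for all diagonal $E$ with entries in $[-1,1]$ (see [15]). For such a matrix $C$, set
$$\kappa(C):=\max\{\|(I-CE)^{-1}C\| : E\text{ diagonal},\ \|E\|\le1\}.$$
The identity $C(I-EC)^{-1}=(I-CE)^{-1}C$ shows that $\kappa(C^T)=\kappa(C)$.

For the rest of the paper, $m\ge5$ is an integer and
$$\delta=2^{-m/2},\qquad\gamma=1-\delta^2,\qquad\ell=40m. \tag{3.1}$$
For $N>\ell$, define $\zeta^*\in\mathbb R^N$ by $\zeta^*_t=\gamma^{t-1}$. We shall construct an equation of bandwidth $\ell$ with solution $\zeta^*$ and with $\kappa(C)=O(1/\delta)$.

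Let $S$ be the shift on $\mathbb R^N$, so that $Se_t=e_{t+1}$ for $t<N$ and $Se_N=0$. Put
$$A=I-(1-\delta)S^T,\qquad B=I-\gamma S.$$
Complementarity problems formed from two such matrices belong to the class studied by Mangasarian [13]. A matrix whose columns are mixtures of those of $A$ and $B$ can have an inverse of norm about $\delta^{-2}$. The key observation is that multiplication by $A$ or $B$ always recovers a factor $\delta$.

**Lemma 3.1** *Let $\Lambda=\mathrm{diag}(\lambda)$ with $\lambda\in[0,1]^N$. Then $G=(B\Lambda+A(I-\Lambda))^{-1}$ exists, and*
$$\|GA\|\le9/\delta,\qquad\|GB\|\le9/\delta.$$

**Proof** Consider the following walk on $\{1,\dots,N\}$. At site $s$ it attempts a forward step with probability $\lambda_s$, and a backward step otherwise. It survives a forward attempt with probability $\gamma$ and a backward attempt with probability $1-\delta$. It dies on leaving $\{1,\dots,N\}$.

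The matrix $B\Lambda+A(I-\Lambda)$ equals $I-P$, where $P_{ts}$ is the probability of a step from $s$ to $t$. The column sums of $P$ are at most $\gamma<1$. Hence $G=\sum_{j\ge0}P^j$, and $G_{ts}$ is the expected number of visits to $t$ by a walk started at $s$.

Let $\nu$ be the number of completed backward steps. Then $\Pr(\nu\ge j)\le(1-\delta)^j$, so $\mathbb E\nu\le1/\delta-1$. A backward step separates any two visits to the same site, so $G_{tt}\le1/\delta$.

Let $h(t,s)$ be the probability of ever visiting $t$ from $s$, with $h(t,t)=1$. Then
$$G_{ts}=G_{tt}\,h(t,s),\qquad h(t,s)\le\gamma^{|t-s|}. \tag{3.2}$$
Since the walk cannot skip a site,
$$h(t,s)=h(t,s')\,h(s',s)\quad\text{whenever $s'$ lies between $s$ and $t$}. \tag{3.3}$$
In particular, $h(t,s)$ is nondecreasing in $s$ for $s\le t$ and nonincreasing for $s\ge t$.

Write $G=H+R$, where $H_{ts}=h(t,s)$ for $t\ge s$ and $H_{ts}=0$ otherwise. Both parts are non-negative. The row and column sums of $H$ are at most $\delta^{-2}$.

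A walk from $s$ that completes $\phi$ forward steps makes $1+\phi+\nu$ visits in all, and it visits at least $1+\phi-\nu$ distinct sites $t\ge s$. Thus the column sums of $R$ are at most $2\mathbb E\nu\le2/\delta$. By (3.2), its row sums are at most $2/\delta^3$. The Schur test gives
$$\|G\|\le\delta^{-2}+2\delta^{-2}=3\delta^{-2}.$$

Now let $\nabla$ be either $I-S$ or $I-S^T$. Multiplication on the right by $\nabla$ takes differences of adjacent columns. The rows of $H$ and $G$ are unimodal, with maxima at most $1$ and $1/\delta$. Hence the absolute row sums of $H\nabla$ and $G\nabla$ are at most $2$ and $2/\delta$, and those of $R\nabla$ are at most $4/\delta$. The absolute column sums of $H\nabla$ and $R\nabla$ are at most $2/\delta^2$ and $4/\delta$. Therefore
$$\|G\nabla\|\le\|H\nabla\|+\|R\nabla\|\le2/\delta+4/\delta.$$
The result follows from $A=\delta I+(1-\delta)(I-S^T)$ and $B=\delta^2I+\gamma(I-S)$. □

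Because Lemma 3.1 holds for every $\lambda$, we may rescale the columns of $A$ by bounded factors at only a constant cost. We use this freedom to trap one particular walk. Divide the sites into consecutive *segments* of length $m$, the last possibly shorter. Let $\Theta$ be the diagonal matrix with entries $2$ on the odd segments and $1/2$ on the even segments. Define
$$K=B+A\Theta,\qquad C^0=K^{-1}(A\Theta-B),\qquad b^0=2K^{-1}e_1.$$

**Lemma 3.2** *These quantities are well defined and have the following properties:*

1. *$\kappa(C^0)\le27/\delta$ and $\zeta^*=C^0\zeta^*+b^0$.*
2. *$|C^0_{ts}|\le4\cdot2^{(5m-|t-s|)/4}$ and $|b^0_t|\le2\cdot2^{(5m-(t-1))/4}$.*

**Proof** 1. Let $E$ be diagonal with $\|E\|\le1$. Put $W=(I+E)+\Theta(I-E)$ and $\Lambda=(I+E)W^{-1}$. The diagonal entries of $W$ are at least $1$, and those of $\Lambda$ lie in $[0,1]$. Moreover,
$$K-(A\Theta-B)E=(B\Lambda+A(I-\Lambda))W.$$
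The case $E=0$ shows that $K$ is invertible. For general $E$ we obtain
$$(I-C^0E)^{-1}C^0=W^{-1}G(A\Theta-B),$$
which has norm at most $27/\delta$ by Lemma 3.1. The equation for $\zeta^*$ is equivalent to $B\zeta^*=e_1$, which holds.

2. Take $E=0$. Then $W=I+\Theta$, and $\lambda_s$ equals $1/3$ on odd segments and $2/3$ on even segments.

Let $\{a+1,\dots,a+m\}$ be an odd segment with $1\le a<N-m$. By the gambler's ruin formula, a walk from $a+1$ reaches $a+m+1$ before $a$ with probability at most $1/(2^{m+1}-1)\le2^{-m}$. The possibility of dying only lowers this probability. Summing over the visits to $a$ gives
$$h(a+m+1,a)\le G_{aa}2^{-m}\le2^{-m/2}.$$
The same argument applies to a backward crossing of an even segment.

At least $|t-s|/(2m)-3/2$ full segments of each parity lie strictly between $s$ and $t$. By (3.3), $h(t,s)\le2^{(3m-|t-s|)/4}$, and so
$$G_{ts}\le2^{(5m-|t-s|)/4}.$$
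Finally, $K^{-1}=W^{-1}G$ with $\|W^{-1}\|\le2/3$, while $A\Theta-B$ is tridiagonal with absolute column sums at most $4$. Both estimates follow. □

It remains to remove the small entries without changing the solution.

**Proposition 3.3** *For every $N>\ell$ there exist $C\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$ such that*

(i) *$C_{ts}=0$ for $|t-s|>\ell$, and $b_t=0$ for $t>\ell$;*

(ii) *$\zeta^*=C\zeta^*+b$;*

(iii) *$\kappa(C)\le55/\delta$.*

**Proof** Let $C^{\rm far}$ consist of the entries of $C^0$ with $|t-s|>\ell$, and put $\xi=2^{-15m/4}$. Since $\gamma\ge2^{-1/8}$, we have $\zeta^*_s/\zeta^*_t\le2^{|t-s|/8}$. Also,
$$\sum_{|j|>\ell}4\cdot2^{5m/4-|j|/8}=\frac{8\xi}{2^{1/8}-1}\le89\xi.$$
Lemma 3.2 therefore gives $\|C^{\rm far}\|\le89\xi$ and $|(C^{\rm far}\zeta^*)_t|\le89\xi\zeta^*_t$. For $t>\ell$ it also gives $|b^0_t|\le2\xi\zeta^*_t$.

Let $\Gamma$ be diagonal, with $\Gamma_{tt}=(C^{\rm far}\zeta^*+b^0)_t/\zeta^*_t$ for $t>\ell$ and $\Gamma_{tt}=0$ otherwise. Set
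$$C=C^0-C^{\rm far}+\Gamma,\qquad b=\zeta^*-C\zeta^*.$$
Then (i) and (ii) hold, and $\|C-C^0\|\le180\xi$.

Let $E$ be diagonal with $\|E\|\le1$. The matrix $(I-C^0E)^{-1}=I+(I-C^0E)^{-1}C^0E$ has norm at most $28/\delta$. Hence $Y=(I-C^0E)^{-1}(C-C^0)$ satisfies $\|Y\|\le5040\cdot2^{-13m/4}\le1/2$. Consequently $I-CE$ is invertible, and
$$(I-CE)^{-1}C=(I-YE)^{-1}\left[(I-C^0E)^{-1}C^0+Y\right]$$
has norm at most $2(27/\delta+1/2)\le55/\delta$. □

## 4 The Lower Bound

The equation of Proposition 3.3 is easy to solve, because its solution is known to be positive. We now conceal this information. Assign disjoint *blocks* of coordinates of $\mathbb R^n$ to the sites $t=1,\dots,N$.

**Definition 4.1** *A pair of vectors $(u,v)$ supported on one block is* admissible *if*
$$\|u\|=1,\qquad\|v\|\le2,\qquad v^Tu=0,\qquad v^T|u|=1,$$
*and $v_i\ge0$ whenever $u_i\ne0$.*

Choose an admissible pair $(u_t,v_t)$ on each block, and let $U$ and $V$ be the $n\times N$ matrices with these columns. With $C$ and $b$ from Proposition 3.3, define
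$$M=I-2UCV^T,\qquad q=-Ub. \tag{4.1}$$
To a query we associate
$$D=(D_y-D_x)(D_x+D_y)^{-1},\qquad r=2(D_x+D_y)^{-1}(g+D_yf). \tag{4.2}$$
The matrix $D$ is diagonal with $\|D\|\le1$. Neither $D$ nor $r$ involves $M$.

**Lemma 4.2** *The problem (4.1) has the following properties:*

1. *The matrix $E=V^TDU$ is diagonal with $\|E\|\le1$. With $\rho=V^Tr$, the answer to the query is given by*
$$\zeta=C(E\zeta+\rho),\quad z=U\zeta,\quad w=Dz+r,\quad\Delta x=\frac{w+z}2,\quad\Delta y=\frac{w-z}2-f. \tag{4.3}$$
*For a transposed query, exchange $U$ with $V$ and replace $C$ by $C^T$.*
2. *$M$ is a $P$ matrix and $L(M)\le450/\delta$.*
3. *$x^*=\sum_t\zeta^*_tu_t^+$.*

**Proof** 1. The matrix $E$ is diagonal because the blocks are disjoint, and $|v_t^TDu_t|\le v_t^T|u_t|=1$.

Put $X=UCV^T$. Since $V^TU=0$, we have $X^2=0$. In the variables $z=\Delta x-(\Delta y+f)$ and $w=\Delta x+(\Delta y+f)$, the second equation of (1.2) reads $w=Dz+r$. The first reads $z=X(w+z)$, which is equivalent to $z=Xw$. Thus $z=U\zeta$ for some $\zeta$, and substitution gives (4.3). The equation for $\zeta$ has a unique solution by Proposition 3.3. The transposed case is the same.

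2. By Part 1, $I-\Lambda+\Lambda M$ is nonsingular for every diagonal $\Lambda$ with entries in $[0,1]$. Its determinant equals $1$ at $\Lambda=0$, so it is always positive. The matrices $\Lambda$ with entries in $\{0,1\}$ give the principal minors of $M$.

For a pair in $\mathcal D$, the diagonal entries of $D_x+D_y$ are at least $2-\sqrt2$. Hence $\|r\|\le(2+\sqrt2)\|g\|+2\|f\|\le4\|(f,g)\|$. From (4.3), $\|z\|\le2\kappa(C)\|r\|$ and $\|w\|\le\|z\|+\|r\|$. Therefore
$$\|(\Delta x,\Delta y)\|\le(2\kappa(C)+1)\|r\|+\|f\|\le(8\kappa(C)+5)\|(f,g)\|,$$
and $8\kappa(C)+5\le450/\delta$.

3. Admissibility gives $v_t^Tu_t^+=1/2$. For $x=(U\zeta^*)^+$ it follows that $2V^Tx=\zeta^*$, and so
$$Mx+q=x-U(C\zeta^*+b)=x-U\zeta^*=(U\zeta^*)^-.$$
Thus $x$ solves (1.1). □

Call a pair $(u,v)$ *invisible* to a query if
$$u^Tr=v^Tr=v^TDu=0.$$
The first two conditions prevent the right-hand side from acting on the corresponding site. The third prevents the linearized equation from transmitting anything through that site. The nonlinear equation does transmit through it, since $v^T|u|=1$.

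**Lemma 4.3** *Given $Q$ queries, any block with $d\ge10Q+4$ coordinates carries an admissible pair that is invisible to all of them.*

**Proof** If a subspace of $\mathbb R^d$ has codimension at most $a$, then every vertex of its intersection with $[-1,1]^d$ has at least $d-a$ coordinates equal to $\pm1$. We use this fact twice.

First choose $\bar v\in[-1,1]^d$ on the block, orthogonal to the $Q$ vectors $r$ and with at least $d-Q$ coordinates equal to $\pm1$. After a change of sign, the set $J=\{i:\bar v_i=1\}$ has at least $(d-Q)/2$ elements.

Next choose $\bar u$ supported on $J$, with entries in $[-1,1]$, orthogonal to the $Q$ vectors $r$, to the diagonals of the $Q$ matrices $D$, and to the vector of ones. We can arrange that
$$\|\bar u\|_1\ge\frac{d-Q}2-(2Q+1)\ge\frac d4.$$
Set $u=\bar u/\|\bar u\|$ and $v=(\|\bar u\|/\|\bar u\|_1)\,\bar v$. Since $\|\bar u\|^2\le\|\bar u\|_1$, we have $\|v\|^2\le d/\|\bar u\|_1\le4$. The other requirements follow from the orthogonality relations and the fact that $\bar v=1$ on $J$. □

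We can now prove the main result.

**Theorem 4.4** *Let $m\ge5$ and $k,p\ge1$ be integers, and let*
$$N=40m(k+1)+2^m,\qquad n\ge N(10pk+4).$$
*For every deterministic Newton-type method of width $p$ that uses $k$ rounds, there exist $q\in\mathbb R^n$ and a $P$ matrix $M$ with $L(M)\le450\cdot2^{m/2}$ for which*
$$\|\hat x-x^*\|\ge\tfrac25\,(1-2^{-m})^{40m(k+1)}\,\|x^*\|>0. \tag{4.4}$$

**Proof** Use blocks of $10pk+4$ coordinates, and let $U$ and $V$ vanish on any remaining coordinates. The $j$th *layer* consists of the sites $t$ with $(j-1)\ell<t\le j\ell$.

Define the *$j$-truncated answer* to a query by (4.3), after setting $E_{tt}$ and $\rho_t$ to zero for all $t>j\ell$. The resulting $\zeta$ depends only on the query and the pairs in the first $j$ layers. Since $C$ has bandwidth $\ell$, this $\zeta$ vanishes for $t>(j+1)\ell$. Hence:

(a) the $j$-truncated answer can be computed from the pairs in the first $j+1$ layers;

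(b) it is the exact answer if every pair beyond layer $j$ is invisible to the query.

Both statements also hold for transposed queries.

Choose the pairs in layer 1 arbitrarily. This determines $q$, by Proposition 3.3(i). Start the method with this $q$ and $L=450/\delta$. When it submits the queries of round $j$, use Lemma 4.3 to choose the pairs in layer $j+1$ invisible to all queries submitted so far, including those of round $j$. Then return the $j$-truncated answers, as (a) allows. After the method returns $\hat x$, choose all remaining pairs invisible to all of the queries.

Every pair beyond layer $j$ is now invisible to the queries of round $j$. By (b), all of the answers were exact for the final matrix (4.1). The method therefore returns $\hat x$ when it is run on this problem.

Replacing $u_t$ by $-u_t$ preserves admissibility and invisibility, so we may still choose this sign for each $t>(k+1)\ell$. The two possible restrictions of $x^*$ to block $t$ are $\zeta_t^*u_t^+$ and $\zeta_t^*u_t^-$, and they are a distance $\zeta_t^*$ apart. Choose the one farther from $\hat x$. Then
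$$\|\hat x-x^*\|^2\ge\frac Z4,\qquad\text{where } Z:=\sum_{t>(k+1)\ell}(\zeta_t^*)^2. \tag{4.5}$$
This sum has $2^m=\delta^{-2}$ terms, and $\gamma^{2/\delta^2}\le e^{-2}$. Hence
$$Z\ge(1-e^{-2})\,\gamma^{2(k+1)\ell}\,\|\zeta^*\|^2.$$
Since $0<\|x^*\|\le\|\zeta^*\|$, inequality (4.4) follows. □

**Corollary 4.5** *There are absolute constants $c_1,c_2,L_0>0$ with the following property. Let $L\ge L_0$, $0<\epsilon\le1/4$, $p\ge1$ and $n\ge c_2\,pL^4\ln^2(1/\epsilon)$. Let $k^*$ be the least number of rounds in which a deterministic Newton-type method of width $p$ guarantees $\|\hat x-x^*\|\le\epsilon\|x^*\|$ on all $n$-dimensional $P$ matrix problems with $L(M)\le L$. Then*
$$c_1\frac{L^2}{\ln L}\ln\frac1\epsilon\ \le\ k^*\ \le\ c_2L^2\ln\frac L\epsilon.$$

**Proof** The upper bound is Proposition 2.3. For the lower bound, take
$$m=\lfloor2\log_2(L/450)\rfloor,\qquad k+1=\left\lfloor\frac{2^m\ln(1/\epsilon)}{240m}\right\rfloor.$$
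If $L_0$ and $c_2$ are large enough, the hypotheses of Theorem 4.4 hold, and its proof is unchanged when the method is given the larger bound $L$. Since $1-2^{-m}\ge\exp(-2\cdot2^{-m})$, the factor in (4.4) is at least $\frac25\epsilon^{1/3}$. This exceeds $\epsilon$ for $\epsilon\le1/4$, so $k^*>k$. □

**Remarks** 1. The theorem applies to the Burke–Xu algorithm with every choice of its parameters. The square in [3, Theorem 4.4] is therefore not an artifact of the analysis.

2. By Proposition 2.3, the hard problems cannot be monotone when $L$ is large. In this model, the exponent of $L$ in a dimension-free bound is 2 for $P$ matrices and at most 1 for monotone $P$ matrices.

3. Factors polylogarithmic in $n$ do not help. More generally, a deterministic query bound $O(n^aL^{a'})$ at a fixed accuracy $\epsilon\le1/4$ must have $4a+a'\ge2$.

## 5 Randomized Methods

The adversary of Theorem 4.4 adapts to the queries, which it cannot do against a randomized method. We show that random pairs serve equally well when the answers are subject to an arbitrarily small relative error.

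For $\eta>0$, call an oracle *$\eta$-accurate* if each answer differs from the exact answer $(\Delta x,\Delta y)$ by at most $\eta\|(\Delta x,\Delta y)\|$. The errors may depend on the history of the queries.

**Theorem 5.1** *Let $m,k,p,N$ be as in Theorem 4.4, let $L=450\cdot2^{m/2}$ and $\eta>0$, and let $n\ge4N\lceil pkL^6/\eta^2\rceil$. For every randomized Newton-type method of width $p$ that uses $k$ rounds, there exist a $P$ matrix problem with $L(M)\le L$ and an $\eta$-accurate oracle for which (4.4) holds with probability greater than $1/2$.*

**Proof** Use blocks of size $d=4\lceil pkL^6/\eta^2\rceil$, divided into groups of four coordinates. On each group let
$$u=\sqrt{2/d}\,(1,-1,0,0),\qquad v=\sqrt{2/d}\,(1,1,-1,-1),$$
and apply the same uniformly random permutation to both vectors, independently for each group. The resulting pairs are admissible.

Fix $D$ and $r$, and let $r_{(t)}$ be the restriction of $r$ to block $t$. Each of $u_t^Tr$, $v_t^Tr$ and $v_t^TDu_t$ is a sum over the groups of independent terms of mean zero. Hence
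$$\mathbb E(u_t^Tr)^2\le\frac8d\|r_{(t)}\|^2,\qquad\mathbb E(v_t^Tr)^2\le\frac8d\|r_{(t)}\|^2,\qquad\mathbb E(v_t^TDu_t)^2\le\frac4d. \tag{5.1}$$

Consider first the *ideal run*, in which the queries of round $j$ receive their $j$-truncated answers. By statement (a) in the proof of Theorem 4.4, these queries depend only on the first $j$ layers and on the random choices of the method. Condition on both.

Mark the truncated quantities for one such query by a bar, and write $\kappa=55/\delta$, so that $1\le\kappa\le L/8$. Then $\bar\zeta$ is fixed, $\|\bar\zeta\|\le2\kappa\|r\|$, and
$$\zeta-\bar\zeta=(I-CE)^{-1}C\left[(E-\bar E)\bar\zeta+(\rho-\bar\rho)\right],$$
with $C^T$ in place of $C$ for a transposed query. By (5.1), the squared norm of the bracket has mean at most $48\kappa^2\|r\|^2/d$. By (4.3), the error in the answer is at most $2\|\zeta-\bar\zeta\|$. Its mean square is thus at most $192\kappa^4\|r\|^2/d$.

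For the exact answer, Lemma 2.1 gives $\|r\|\le\|w\|+\|z\|\le2L\|\Delta x\|$. By Markov's inequality, the truncated answer fails to be $\eta$-accurate with probability at most
$$\frac{768\kappa^4L^2}{\eta^2d}\le\frac{L^6}{5\eta^2d}\le\frac1{5pk}.$$
Let the actual oracle return the truncated answer whenever it is $\eta$-accurate, and the exact answer otherwise. The actual and ideal runs then agree with probability at least $4/5$.

In the ideal run, $\hat x$ is independent of the pairs with $t>(k+1)\ell$. Shifting the coordinates cyclically in all groups of these blocks at once preserves their distribution. The four shifts give restrictions of $x^*$ to these blocks with disjoint supports and squared norm $Z/2$. They are a distance $\sqrt Z$ apart, so at most one lies at distance less than $\sqrt Z/2$ from the restriction of $\hat x$. Thus (4.5) holds in the ideal run with probability at least $3/4$.

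It follows that (4.5), and hence (4.4), holds in the actual run with probability at least $3/4-1/5>1/2$. Averaging over the pairs yields a fixed problem with this property. □

**Remark** Small errors do not affect the upper bound. Fix $\mu=(c\,\epsilon\|q^-\|/L^2)^2/n$ for a small absolute constant $c$. Starting from $(0,q)$, take Newton steps for $\Psi_\mu$ with $f=0$ and step length $\tau=1/(40L^2)$.

The Hessian of $\|\Psi_\mu\|^2$ has norm at most $4(5+\sqrt2)$ [3, Lemma 2.1]. If $\eta\le1/(5L)$, the derivative of $\|\Psi_\mu\|^2$ along the inexact direction is at most $-\|\Psi_\mu\|^2$, and each step multiplies $\|\Psi_\mu\|^2$ by at most $1-\tau/2$. The steps therefore have total length $O(L\|q^-\|)$, and the accumulated residual $\|Mx-y+q\|$ is $O(\eta L^2\|q^-\|)$. By Lemma 2.1, $O(L^2\ln(L/\epsilon))$ queries again suffice whenever $\eta\le c\,\epsilon/L^4$.

## 6 Concluding Remarks

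We have shown that the first global rate obtained for a non-interior method is, up to logarithmic factors in $L$, the best dimension-free rate available to any deterministic Newton-type method on $P$ matrix problems. A polynomial improvement in $L$ must use further structure, such as monotonicity, accept a polynomial dependence on the dimension, or leave the model.

The result is an oracle bound. It does not apply to algorithms that inspect the entries of $M$, including rescalings that read its diagonal, and it does not decide whether $P$ matrix problems can be solved in polynomial time. Three narrower questions also remain open.

1. Can the factor $\ln L$, which comes from the bandwidth in Proposition 3.3, be removed from the lower bound?
2. Does the bound hold for randomized methods with exact answers? The matrices (4.1) do not suffice, since one exact product with a random vector generically reveals the directions $u_t$.
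3. Can exact least-squares steps do better? A Levenberg–Marquardt system couples $M$ with $M^T$ and is not a single query in the sense of Definition 2.2.
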